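# Strict semidifferentiability, piecewise affine functions and Robinson's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Strict differentiability at every point of an open set amounts to continuous differentiability. We determine what the same requirement means for strict semidifferentiability, its substitute in nonsmooth versions of Robinson's implicit function theorem. A locally Lipschitz function between finite-dimensional spaces is strictly semidifferentiable at every point if and only if it can be approximated by piecewise affine functions with errors of arbitrarily small Lipschitz modulus. More generally, on an open subset of Euclidean $n$-space, positively homogeneous approximations with Lipschitz error $\mu$ at each point yield a single piecewise affine approximation with error at most $2n\mu+\varepsilon$. The factor $2n$ cannot be lowered below $2n-1$. For generalized equations in Banach spaces with an additive parameter, we also compute the exact worst-case loss of strictness in passing from the data to the solution mapping. For a strongly regular variational inequality over a polyhedron, linearization loses nothing for all smooth data precisely when the critical cone is a subspace or a half-line.

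**Keywords** Strict semidifferentiability · Strong B-derivatives · Piecewise affine functions · Lipschitz modulus · Generalized equations

**Mathematics Subject Classification** 49J52 · 49J53 · 41A30 · 90C31

## 1 Introduction

Robinson's theorem [11] allows a generalized equation to be studied through a simpler one in which the single-valued part has been approximated. We will be concerned with the form

$$p\in g(x)+F(x),\tag{1}$$

where $X$ and $Y$ are Banach spaces, $g:X\to Y$ is a function, $F:X\rightrightarrows Y$ is set-valued, and $p\in Y$ is a parameter. The solution mapping $(g+F)^{-1}$ has a *Lipschitz localization* $s$ at $\bar p$ for $\bar x$ if its graph agrees near $(\bar p,\bar x)$ with the graph of a function $s$ that is Lipschitz continuous around $\bar p$ and has $s(\bar p)=\bar x$.

The quality of an approximation is measured by the calmness and Lipschitz moduli

$$\operatorname{clm}(u;\bar x)=\limsup_{x\to\bar x,\ x\ne\bar x}\frac{\|u(x)-u(\bar x)\|}{\|x-\bar x\|},\qquad \operatorname{lip}(u;\bar x)=\limsup_{x,x'\to\bar x,\ x\ne x'}\frac{\|u(x)-u(x')\|}{\|x-x'\|}.$$

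We use a few elementary facts about them. The Lipschitz modulus is subadditive in $u$ and upper semicontinuous in $\bar x$. For locally Lipschitz $u$ and real-valued locally Lipschitz $\varphi$,

$$\operatorname{lip}(\varphi u;x)\le|\varphi(x)|\operatorname{lip}(u;x)+\operatorname{lip}(\varphi;x)\|u(x)\|.\tag{2}$$

If $\operatorname{clm}(u;x)\le\lambda$ throughout an open convex set, then $u$ is $\lambda$-Lipschitz there. The norm on $\mathbb R^n$ is always Euclidean, and $\mathbb B_a(x)$ is the closed ball of radius $a$ around $x$.

**Approximations and semiderivatives.** A function $h$ with $h(\bar x)=g(\bar x)$ is a *first-order approximation* of $g$ at $\bar x$ if $\operatorname{clm}(g-h;\bar x)=0$, and a *strict* one if $\operatorname{lip}(g-h;\bar x)=0$. The function $g$ is *(strictly) semidifferentiable* at $\bar x$ if it has a (strict) first-order approximation $g(\bar x)+H(\cdot-\bar x)$ with $H$ continuous and positively homogeneous. This $H$ is unique.

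Strict approximations come from Robinson [12]. For locally Lipschitz functions, strict semidifferentiability is also known as strong B-differentiability [7, 12]. Building on [4], Dontchev and Rockafellar obtained the following result [5, Theorem 3.4].

**Theorem 1.1** (Robinson's theorem in inverse form). *Let $h$ be a strict first-order approximation of $g$ at $\bar x$, and let $(h+F)^{-1}$ have a Lipschitz localization $\sigma$ at $\bar p$ for $\bar x$. Then $(g+F)^{-1}$ has a Lipschitz localization $s$ at $\bar p$ for $\bar x$, and $\sigma$ is a first-order approximation of $s$ at $\bar p$. If $\sigma$ is affine, this approximation is strict.*

The classical theory is recovered in [5] from two facts: strict differentiability throughout an open set is continuous differentiability, and strictness passes to the solution mapping when $\sigma$ is affine. That paper then moves on to strict semidifferentiability, for which it has no counterpart of either fact. This leaves two questions. *Which functions are strictly semidifferentiable throughout an open set? And when does a solution mapping inherit strictness?*

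The class in the first question contains the $C^1$ functions, the piecewise affine functions and the Euclidean norm. It does not contain all piecewise smooth functions. For instance, $|x_2-x_1^2|$ has semiderivative $|x_2|$ at the origin, but their difference has slope $-2$ in $x_2$ wherever $0<x_2<x_1^2$. Changes of variables that relate piecewise smooth functions to their semiderivatives were studied by Kuntz and Scholtes [10].

**Piecewise affine functions.** A function $h$ on an open set $O\subset\mathbb R^n$ is *piecewise affine* if every point of $O$ has a neighborhood that is a union of finitely many convex polytopes, on each of which $h$ is affine. Such functions are locally Lipschitz and are preserved by sums, compositions and finite maxima. Near any $\bar x$, the difference $h(x)-h(\bar x)$ is a positively homogeneous function of $x-\bar x$.

In Sect. 2 we show that, for locally Lipschitz functions in finite dimensions, the class in question is the closure of the piecewise affine functions with respect to the Lipschitz modulus. This is the case $\mu=0$ of a distance estimate (Theorem 2.1) whose best constant is determined to within one.

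For $n=1$ the characterization is essentially the classical description of regulated functions as uniform limits of step functions [3, Sect. 7.6], applied to the derivative. In several variables, Whitehead [15] approximated in the Lipschitz sense the functions that are $C^1$ on each simplex of a given triangulation. Piecewise affine functions are also known to approximate all functions in $W^{1,q}$ for $q<\infty$, see [14], and all functions of bounded variation in a suitable sense [9]. Lipschitz closures of spaces of positively homogeneous functions arise in [1]. Here no triangulation is given, and the error must be small at every point. Our induction on the dimension is modeled on the proof that a locally conical set is a polyhedron [13, Chaps. 1–2].

Section 3 answers the second question. Theorem 3.1 gives, in Banach spaces, the exact worst value of $\operatorname{lip}(s-\sigma;\bar p)$ in Theorem 1.1. We then draw geometric conclusions for finite-dimensional variational inequalities.

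## 2 Piecewise affine approximation

Throughout this section $Y$ is a finite-dimensional normed space and $O\subset\mathbb R^n$ is open. As in [5], we admit approximations whose error has a positive Lipschitz modulus.

**Conical modulus.** For $g:O\to Y$ and $x\in O$, let

$$\operatorname{con}(g;x)=\inf\big\{\operatorname{lip}\big(g-H(\cdot-x);x\big)\ \big|\ H:\mathbb R^n\to Y\text{ continuous, positively homogeneous}\big\}.$$

For positively homogeneous $H$, the modulus $\operatorname{lip}(H;\cdot)$ is constant along open rays, and $\operatorname{lip}(H;0)$ is the global Lipschitz constant of $H$. If $\operatorname{con}(g;x)=0$, a minimizing sequence is therefore Cauchy in the Lipschitz norm, and its limit attains the infimum. Thus $\operatorname{con}(g;x)=0$ exactly when $g$ is strictly semidifferentiable at $x$.

**Theorem 2.1** (from conical to piecewise affine approximation).

(a) *Let $g:O\to Y$ be locally Lipschitz, with $\operatorname{con}(g;x)\le\mu$ for all $x\in O$. Then for every $\varepsilon>0$ there is a piecewise affine $h:O\to Y$ such that*

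$$\|g(x)-h(x)\|\le\varepsilon\quad\text{and}\quad\operatorname{lip}(g-h;x)\le2n\mu+\varepsilon\qquad\text{for all }x\in O.$$

(b) *For every $n\ge1$ and $\varepsilon>0$ there is a Lipschitz function $g:\mathbb R^n\to\mathbb R$ with $\operatorname{con}(g;x)\le1+\varepsilon$ for all $x$, such that $\operatorname{lip}(g-h;0)\ge2n-1$ for every $h$ that is piecewise affine near $0$.*

Every piecewise affine $h$ satisfies $\operatorname{con}(g;x)\le\operatorname{lip}(g-h;x)$. With the infimum taken over all such $h$, the theorem therefore gives

$$\sup_{x\in O}\operatorname{con}(g;x)\ \le\ \inf_h\,\sup_{x\in O}\operatorname{lip}(g-h;x)\ \le\ 2n\sup_{x\in O}\operatorname{con}(g;x).\tag{3}$$

The best constant on the right lies between $2n-1$ and $2n$; we do not determine it exactly. Note that the neighborhoods on which the homogeneous approximations are valid are not assumed to have uniform size. The case $\mu=0$ answers our first question.

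**Corollary 2.2** (strict semidifferentiability on an open set). *A locally Lipschitz function $g:O\to Y$ is strictly semidifferentiable at every point of $O$ if and only if for every $\varepsilon>0$ there is a piecewise affine $h:O\to Y$ with $\operatorname{lip}(g-h;x)\le\varepsilon$ for all $x\in O$. One can then also have $\|g-h\|\le\varepsilon$ on $O$.*

**Corollary 2.3** (flatness of kinks). *Let $g:O\to Y$ be locally Lipschitz and strictly semidifferentiable at every point. For each $\varepsilon>0$, the set*

$$\{x\in O\mid\operatorname{lip}(g-A;x)>\varepsilon\text{ for every linear }A\}$$

*is, locally in $O$, contained in finitely many hyperplanes. Moreover, $g$ is strictly differentiable outside a countable union of hyperplanes.*

*Proof* Take $h$ from Corollary 2.2. The displayed set contains no point near which $h$ is affine, and this gives the first assertion. At a point outside these sets for $\varepsilon=1/k$, $k=1,2,\dots$, there are linear maps $A_k$ with $\operatorname{lip}(g-A_k;x)\le1/k$. They converge, and the limit is a strict derivative. □

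The proof of Theorem 2.1 rests on three lemmas. Call $g$ *$\nu$-approximable* on an open set $U$ if for every tolerance $\eta>0$ there is a piecewise affine $h:U\to Y$ with

$$\|g(x)-h(x)\|\le\eta\quad\text{and}\quad\operatorname{lip}(g-h;x)\le\nu+\eta\qquad\text{for all }x\in U.$$

The constants $\nu$ add when functions are added, and the property holds for $\nu$ if it holds for all larger constants.

**Lemma 2.4**

(a) *A $\lambda$-Lipschitz function on an open cube is $(1+\sqrt n)\lambda$-approximable there.*

(b) *If $g$ is $\nu$-approximable on a neighborhood of each point of $O$, then it is $\nu$-approximable on $O$.*

(c) *Let $\bar x\in O$. Suppose $g$ is $\nu$-approximable on $O\setminus\{\bar x\}$, and $\operatorname{lip}(g-h_0;\bar x)\le\nu$ for some $h_0$ that is piecewise affine near $\bar x$. Then $g$ is $\nu$-approximable on $O$.*

*Proof* For (a), interpolate on the standard triangulation of a fine cubic grid, in which each simplex has an edge parallel to each axis. The partial derivatives of the interpolants are difference quotients of the given function. Hence the interpolants are $\sqrt n\lambda$-Lipschitz, and they converge uniformly.

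For the other parts we approximate products by means of squares, a device familiar from neural network approximation [16]. Let $q_\delta$ be the piecewise affine interpolant of $t^2$ at the points of $\delta\mathbb Z$. It is even, and $q_\delta(t)-t^2$ is $\delta$-Lipschitz and bounded by $\delta^2/4$. For piecewise affine $\varphi$ and $h$, with $\varphi$ real-valued, define coordinatewise in $Y$

$$[\varphi,h]_\delta=\tfrac14\big(q_\delta(\varphi+h)-q_\delta(\varphi-h)\big).$$

This function is piecewise affine and vanishes wherever $\varphi$ does. As $\delta\downarrow0$, the difference $[\varphi,h]_\delta-\varphi h$ and its Lipschitz modulus tend to zero uniformly on compact sets.

For (b), choose a locally finite sequence of open cubes $U_i\subset O$ on which $g$ is $\nu$-approximable, together with closed cubes $Q_i\subset U_i$ covering $O$. Let $\psi_i:\mathbb R^n\to[0,1]$ be piecewise affine, equal to $1$ on $Q_i$, and compactly supported in $U_i$. The functions

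$$\varphi_i=\max\{0,\psi_1,\dots,\psi_i\}-\max\{0,\psi_1,\dots,\psi_{i-1}\}$$

form a piecewise affine partition of unity on $O$. Let $L_i$ be a Lipschitz constant of $\varphi_i$, and let $h_i$ approximate $g$ on $U_i$ with tolerance $2^{-i}\eta/(1+L_i)$. By (2), the function

$$g-\sum_i\varphi_ih_i=\sum_i\varphi_i(g-h_i)$$

has norm at most $\eta$ and Lipschitz modulus at most $\nu+\eta$. Replace each $\varphi_ih_i$ by $[\varphi_i,h_i]_{\delta_i}$, extended by zero, with an error of at most $2^{-i}\eta$ in both respects. The resulting locally finite sum is piecewise affine and approximates $g$ with tolerance $2\eta$.

In particular, a function that is locally a finite sum of products $\varphi h$ as above is $0$-approximable.

For (c), assume $\bar x=0$ and $h_0(0)=g(0)$. Given $\eta\in(0,1)$, choose $\rho\le\eta$ so that $g-h_0$ is $(\nu+\eta)$-Lipschitz on $\mathbb B_\rho(0)\subset O$. Let $\psi:\mathbb R^n\to[0,1]$ be piecewise affine, equal to $1$ near $0$, and supported in the interior of that ball. Put

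$$\varphi(x)=\frac1N\sum_{j=0}^{N-1}\psi(M^jx).$$

For a sufficiently large fixed $M$, at most one term is nonconstant near any given point. Taking $N$ large then gives $\|x\|\operatorname{lip}(\varphi;x)\le\eta$ for all $x$.

Let $L$ be a Lipschitz constant of $\varphi$, and let $h_1$ approximate $g$ on $O\setminus\{0\}$ with tolerance $\eta/(1+L)$. Set $u=\varphi h_0+(1-\varphi)h_1$, which equals $h_0$ near $0$. Since $\|g(x)-h_0(x)\|\le(\nu+\eta)\|x\|$ on the support of $\varphi$, we get from (2)

$$\|g(x)-u(x)\|\le(\nu+2)\eta,\qquad\operatorname{lip}(g-u;x)\le\nu+(\nu+3)\eta.$$

As $u$ is $0$-approximable on $O$, this proves (c). □

The second lemma concerns the dilations $(\Theta_tu)(x)=e^tu(e^{-t}x)$. They preserve Lipschitz constants and fix positively homogeneous functions.

**Lemma 2.5** *Let $g$ be Lipschitz continuous on an open ball $B$ centered at $0$, with $\operatorname{con}(g;\cdot)\le\mu$ on $B$. Then for every $T>0$ the average*

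$$G_T=\frac1T\int_0^T\Theta_tg\,dt\tag{4}$$

*also satisfies $\operatorname{con}(G_T;\cdot)\le\mu$ on $B$.*

*Proof* Fix $x\in B$ and $\mu'>\mu$. For small $\rho$, let $\mathcal C_\rho$ consist of the functions on $\mathbb B_\rho(x)$ of the form $H(\cdot-x)+w$, where $H$ is continuous and positively homogeneous and $w$ is $\mu'$-Lipschitz. This set is convex and contains $0$. It is closed under uniform convergence, by the Arzelà–Ascoli theorem applied to the parts $w$.

The sets $I_\rho=\{t\in[0,T]\mid\Theta_tg\in\mathcal C_\rho\}$ are therefore closed. They increase to $[0,T]$ as $\rho\downarrow0$, because $\operatorname{con}(\Theta_tg;x)=\operatorname{con}(g;e^{-t}x)<\mu'$. The contribution of $I_\rho$ to (4) belongs to $\mathcal C_\rho$. The remaining contribution has Lipschitz constant at most a fixed multiple of the measure of $[0,T]\setminus I_\rho$, which tends to zero. Hence $\operatorname{con}(G_T;x)\le\mu'$. □

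Next let $\gamma$ be the maximum of finitely many linear forms on $\mathbb R^n$. For a function $u$ given on part of $\{\gamma=1\}$, denote its positively homogeneous extension by

$$u^\gamma(x)=\gamma(x)\,u\big(x/\gamma(x)\big).$$

If $u$ is affine on a polytope on which one of the forms equals $1$, then $u^\gamma$ is linear on the cone over that polytope.

**Lemma 2.6** *Suppose the forms defining $\gamma$ have norm at most $1/d$. Let $\gamma(v)=1$, and let $u$ have Lipschitz modulus at most $\lambda$ at $v$ relative to $\{\gamma=1\}$. Then*

$$\operatorname{lip}(u^\gamma;tv)\le\frac{\lambda\|v\|+\|u(v)\|}{d}\qquad\text{for all }t>0.$$

*Proof* We may take $t=1$. For a form $\ell$ with $\ell(v)=1$, the derivative of $x\mapsto x/\ell(x)$ at $v$ is $z\mapsto z-\ell(z)v$. Let $z'$ and $v'$ be the orthogonal projections of $z$ and $v$ on $\ker\ell$. By the Cauchy–Schwarz inequality,

$$\|z-\ell(z)v\|=\|z'-\ell(z)v'\|\le\|z\|\big(1+\|\ell\|^2\|v'\|^2\big)^{1/2}=\|z\|\,\|\ell\|\,\|v\|.$$

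The sets $\{\gamma=\ell\}$ are finitely many closed convex cones, so $x\mapsto x/\gamma(x)$ has Lipschitz modulus at most $\|v\|/d$ at $v$. Now apply (2), using $\operatorname{lip}(\gamma;v)\le1/d$. □

*Proof of Theorem 2.1(a).* We show by induction on $n$ that $g$ is $2n\mu$-approximable, the case $n=0$ being trivial. Let $n\ge1$. After increasing $\mu$ by an arbitrarily small amount, we may assume $\operatorname{con}(g;\cdot)<\mu$. Put $\nu=(2n-2)\mu$.

By Lemma 2.4(b) it is enough to work near one point. We take it to be $0$, with $g(0)=0$. On some open ball $B$ centered at $0$, the function $g$ is Lipschitz continuous and

$$g=H+w,$$

where $H$ is continuous and positively homogeneous, $w$ is $\mu$-Lipschitz and $w(0)=0$. The average (4) then has the form $G_T=H+w_T$, where $w_T$ is again $\mu$-Lipschitz.

*Step 1: comparison of $G_T$ with its homogeneous extensions.* Let $E=(\Theta_Tw-w)/T$. This function is $(2\mu/T)$-Lipschitz on $B$ and vanishes at $0$. Let $\gamma$ be a maximum of finitely many linear forms, and let $v\in B$ satisfy $\gamma(v)=1$. We claim that

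$$\operatorname{lip}\big(G_T^\gamma-G_T-\gamma(\cdot)E(v);\,v\big)=0.\tag{5}$$

Write $\tau(x)=\log\gamma(x)$ for $x$ near $v$. Then $G_T^\gamma(x)=(\Theta_{\tau(x)}G_T)(x)$, and shifting the interval of integration in (4) gives

$$G_T^\gamma(x)-G_T(x)-\tau(x)E(v)=\int_0^{\tau(x)}\big((\Theta_tE)(x)-E(v)\big)\,dt.$$

The values of the right side at $x$ and $x'$ differ by

$$\int_{\tau(x')}^{\tau(x)}\big((\Theta_tE)(x)-E(v)\big)\,dt+\int_0^{\tau(x')}\big((\Theta_tE)(x)-(\Theta_tE)(x')\big)\,dt.$$

Both integrals are $o(\|x-x'\|)$ as $x,x'\to v$, because $\tau$ and $E$ are Lipschitz near $v$ and $\tau(v)=0$. Since $\operatorname{lip}(\tau-\gamma;v)=0$, we obtain (5).

*Step 2: $G_T$ is $\nu$-approximable on $B\setminus\{0\}$.* Fix $v\in B\setminus\{0\}$ and $\theta>0$, and take $\gamma(x)=\langle v,x\rangle/\|v\|^2$. By Lemma 2.5, the restriction of $G_T$ to the $(n-1)$-dimensional set $B\cap\{\gamma=1\}$ has conical modulus at most $\mu$. By induction it is $\nu$-approximable. Let $h$ approximate it with tolerance $\eta$.

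Choose an open neighborhood of $v$, independent of $\eta$, on which $0<\gamma<2$, $x/\gamma(x)\in B$ and $\|x/\gamma(x)\|\le(1+\theta)\|v\|$. There $h^\gamma$ is piecewise affine and $\|G_T^\gamma-h^\gamma\|\le2\eta$, while Lemma 2.6 gives

$$\operatorname{lip}(G_T^\gamma-h^\gamma;x)\le(1+\theta)(\nu+\eta)+\eta/\|v\|.$$

Thus $G_T^\gamma$ is $(1+\theta)\nu$-approximable near $v$. By (5) and Lemma 2.4(a), $G_T-G_T^\gamma$ is $\theta$-approximable near $v$. Lemma 2.4(b) now shows that $G_T$ is $((1+\theta)\nu+\theta)$-approximable on $B\setminus\{0\}$, and $\theta$ is arbitrary.

*Step 3: short averages.* The difference $g-G_T=w-w_T$ is $2\mu$-Lipschitz on $B$. It tends to zero uniformly as $T\downarrow0$, since $\|(\Theta_tw)(x)-w(x)\|\le2\mu t\|x\|$ for $t\ge0$. By Step 2, $g$ is therefore approximable on $B\setminus\{0\}$ with constant $\nu+2\mu=2n\mu$.

*Step 4: long averages.* Given $\theta>0$, choose $d>0$ and a convex polytope $Q$ with

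$$\mathbb B_d(0)\subset Q\subset\mathbb B_{(1+\theta)d}(0)\subset B.$$

Let $\gamma$ be the gauge of $Q$. Let $h$ approximate $G_T$ on $B\setminus\{0\}$ with tolerance $\eta$, as in Step 2. The function $h_0=h^\gamma$, with $h_0(0)=0$, is positively homogeneous and piecewise affine on all of $\mathbb R^n$. Near a boundary point $v$ of $Q$ we have

$$H-h_0=-w_T+(G_T-G_T^\gamma)+(G_T-h)^\gamma.$$

Using (5), the bound $\|E(v)\|\le2\mu\|v\|/T$, and Lemma 2.6, we get

$$\operatorname{lip}(H-h_0;v)\le\mu+\frac{2\mu(1+\theta)}T+(1+\theta)(\nu+\eta)+\frac\eta d.$$

By homogeneity this bound holds at every nonzero point, so it is a global Lipschitz constant for $H-h_0$. Given $\varepsilon>0$, take $\theta$ small, then $T$ large, then $\eta$ small. Since $g-h_0=w+(H-h_0)$, we obtain

$$\operatorname{lip}(g-h_0;0)\le2\mu+\nu+\varepsilon=2n\mu+\varepsilon.$$

By Step 3 and Lemma 2.4(c), $g$ is $(2n\mu+\varepsilon)$-approximable on $B$. This completes the induction. □

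*Proof of Theorem 2.1(b).* Below, $c$ denotes constants depending only on $n$. It suffices to obtain the bound $1+c\varepsilon$ for the conical modulus.

Put $x_0=1$, and on the open positive orthant use the coordinates $\tau_j=\log(x_{j-1}/x_j)$, $j=1,\dots,n$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ near $+\infty$, with $|\chi'|\le\varepsilon$. Set

$$K_j=\prod_{i=j}^{n-1}\chi(\tau_i-\tau_{i+1}),\qquad g(x)=x_n\,\chi(\tau_1)\cdots\chi(\tau_n)\,\sin(\varepsilon\tau_n)\Big(1+2\sum_{j=1}^{n-1}K_j\Big),$$

with $K_n=1$, and let $g=0$ outside the orthant.

We need one estimate. Let $a$ be a bounded smooth function of $\tau_k,\dots,\tau_n$ whose partial derivatives are at most $c\varepsilon$ in size, and which vanishes unless $\tau_{k+1},\dots,\tau_n\ge0$. Consider $x_na$ on the convex set $\{x_{k-1}>\max(x_k,0)\}$, with value $0$ wherever one of $x_k,\dots,x_n$ is nonpositive. Where $a\ne0$ we have $0<x_n\le\dots\le x_{k-1}$. It follows that $x_na$ is continuous, and that $\|x_n\nabla\tau_j\|\le\sqrt2$ there for $j\ge k$. Hence

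$$x_na\ \text{ is Lipschitz continuous with constant }\sup|a|+c\varepsilon.\tag{6}$$

The case $k=1$ shows that $g$ is Lipschitz continuous, since $g$ vanishes for $x_1\ge1/e$.

Now $g$ is smooth in the open orthant and is supported in $\{1\ge x_1\ge\dots\ge x_n\ge0\}$. Its conical modulus need only be estimated at points $\bar x$ with $\bar x_0,\dots,\bar x_{k-1}>0$ and $\bar x_k=\dots=\bar x_n=0$. Near such a point $\tau_1,\dots,\tau_{k-1}$ are smooth, while $\tau_k\to\infty$. So $\chi(\tau_k)=1$, and $K_j=0$ for $j<k$. Consequently $g=\varphi\cdot(g_1+g_2)$ near $\bar x$, where $\varphi=\chi(\tau_1)\cdots\chi(\tau_{k-1})$ is smooth and $g_1,g_2$ are as follows. If $k=n$, then $g_1=0$ and $g_2=x_n\sin(\varepsilon\tau_n)$. If $k<n$, then with $b=\chi(\tau_{k+1})\cdots\chi(\tau_n)\sin(\varepsilon\tau_n)$,

$$g_1=x_nb\Big(1+K_{k+1}+2\sum_{j=k+1}^{n-1}K_j\Big),\qquad g_2=x_nb\,\big(2\chi(\tau_k-\tau_{k+1})-1\big)K_{k+1}.$$

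Both functions are extended by zero as in (6). They vanish at $\bar x$ and are Lipschitz near it, with $\operatorname{lip}(g_2;\bar x)\le1+c\varepsilon$. Moreover, $g_1$ is a positively homogeneous function of $(x_k,\dots,x_n)$, and hence of $x-\bar x$. By (2),

$$\operatorname{con}(g;\bar x)\le\operatorname{lip}\big(g-\varphi(\bar x)g_1;\bar x\big)\le1+c\varepsilon.$$

Finally, let $h$ be piecewise affine near $0$. Let $W_R$ be the part of the orthant where every $\tau_j$ exceeds $R$. A nonzero affine function $\sum_{j=0}^n\alpha_jx_j$ has, on $W_R$ for large $R$, the sign of its first nonzero coefficient. Applying this to the inequalities that define the pieces of $h$, we see that $W_R$ lies in a single piece for large $R$. Thus $\partial h/\partial x_n$ is constant on $W_R$.

However, $W_R$ contains points arbitrarily close to $0$ at which all the factors $\chi$ are locally equal to $1$ and $\sin(\varepsilon\tau_n)$ has either prescribed value $\pm1$. At these points $\partial g/\partial x_n=\pm(2n-1)$. Therefore $\operatorname{lip}(g-h;0)\ge2n-1$. □

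The finite dimension of the domain is essential in Corollary 2.2. On any infinite-dimensional Banach space there are functionals $x_k^*$ of norm one converging weak\* to zero, by the Josefson–Nissenzweig theorem [2, Chap. XII]. The seminorm $g(x)=\sup_k|x_k^*(x)|$ is strictly semidifferentiable everywhere: where $g(x)>0$ it is locally a maximum of finitely many linear functions, and where $g(x)=0$ it satisfies $g(x+v)=g(v)$.

A continuous selection $h$ of finitely many continuous affine functions is constant near $0$ on a closed subspace $Z$ of finite codimension. Hence $\operatorname{lip}(g-h;0)\ge\theta:=\sup_k\operatorname{dist}(x_k^*,Z^\perp)$. Nearest points to $x_k^*$ in the finite-dimensional space $Z^\perp$ have a norm cluster point. Its norm is at least $1-\theta$, and at most $\theta$ by weak\* lower semicontinuity. So $\operatorname{lip}(g-h;0)\ge1/2$.

## 3 Strictness and solution mappings

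We return to the generalized equation (1) in Banach spaces. Fix $h$ and $F$, and suppose $(h+F)^{-1}$ has a Lipschitz localization $\sigma$ at $\bar p$ for $\bar x$. What decides strictness is the effect on $\sigma$ of translations that are small compared with the displacement of the solution. Define

$$\delta_r=\sup\big\{\operatorname{lip}\big(\sigma(\cdot+w)-\sigma;\,p\big)\ \big|\ \|p-\bar p\|\le r,\ \|w\|\le r\|\sigma(p)-\bar x\|\big\},\qquad\delta(\sigma)=\lim_{r\downarrow0}\delta_r.$$

**Theorem 3.1** (exact loss of strictness). *Let $g$ range over the functions having $h$ as a strict first-order approximation at $\bar x$, and let $s_g$ be the localization given by Theorem 1.1. Then*

$$\max_g\ \operatorname{lip}(s_g-\sigma;\bar p)=\delta(\sigma).$$

*In particular, $\sigma$ is a strict first-order approximation of every $s_g$ if and only if $\delta(\sigma)=0$.*

*Proof* Assume $\bar x=0$ and $\bar p=0$, and let $L$ be a Lipschitz constant of $\sigma$ near $0$. For a given $g$, write $s=s_g$ and $E(p)=(h-g)(s(p))$. Near $0$ we have

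$$s(p)=\sigma(p+E(p)).$$

Here $\operatorname{lip}(E;0)=0$ and $\|E(p)\|=o(\|s(p)\|)$. From $\|s(p)-\sigma(p)\|\le L\|E(p)\|$ we get $\|s(p)\|\le2\|\sigma(p)\|$ near $0$. So for each small $r>0$ there is an open ball around $0$ on which

$$\|p\|\le r,\qquad\|E(p)\|\le r\|\sigma(p)\|,\qquad\operatorname{lip}(E;p)\le r.$$

Fix $p$ in this ball, put $w=E(p)$, and write

$$s-\sigma=\big[\sigma(\cdot+w)-\sigma\big]+\big[\sigma(\cdot+E(\cdot))-\sigma(\cdot+w)\big].$$

The two brackets have calmness moduli at $p$ of at most $\delta_r$ and $Lr$. Hence $s-\sigma$ is $(\delta_r+Lr)$-Lipschitz on the ball, and $\operatorname{lip}(s-\sigma;0)\le\delta(\sigma)$.

To attain this bound, we may suppose $\delta(\sigma)>0$. Choose $p_k\to0$ and $w_k\ne0$ with $\|w_k\|=o(\|\sigma(p_k)\|)$ and

$$\operatorname{lip}\big(\sigma(\cdot+w_k)-\sigma;\,p_k\big)\to\delta(\sigma).$$

The points $x_k=\sigma(p_k+w_k)$ satisfy $\|x_k-\sigma(p_k)\|\le L\|w_k\|$. They are therefore eventually nonzero, they tend to $0$, and $\|w_k\|/\|x_k\|\to0$. Pass to a subsequence with $\|x_{k+1}\|\le\|x_k\|/4$, so that the balls $\mathbb B_{\|x_k\|/2}(x_k)$ are disjoint.

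Let $\beta$ equal $1$ on $[0,1/4]$, vanish on $[1/2,\infty)$, and be affine in between. Define

$$g(x)=h(x)-\sum_k\beta\big(\|x-x_k\|/\|x_k\|\big)\,w_k.$$

The $k$th term is supported in the $k$th ball and has Lipschitz constant $4\|w_k\|/\|x_k\|$. Thus $g(0)=h(0)$ and $\operatorname{lip}(g-h;0)=0$. Since $g=h-w_k$ near $x_k$, we have $s_g=\sigma(\cdot+w_k)$ near $p_k$ for large $k$. Upper semicontinuity of the Lipschitz modulus gives $\operatorname{lip}(s_g-\sigma;0)\ge\delta(\sigma)$. □

The condition $\delta(\sigma)=0$ is weaker than the requirement in Theorem 1.1 that $\sigma$ be affine. In finite dimensions it holds, for example, when $\sigma(\bar p+\cdot)-\bar x$ is positively homogeneous and $C^1$ away from the origin.

For variational inequalities, where $F$ is the normal cone mapping $N_C$ of a convex set, the condition is nevertheless restrictive. Let $C\subset\mathbb R^n$ be a convex polyhedron with tangent cone $T_C(\bar x)$ at $\bar x$. Let $\bar v=\bar p-h(\bar x)$, and let $K=T_C(\bar x)\cap\bar v^\perp$ be the *critical cone*. The reduction lemma [6, Lemma 2E.4] states that $\operatorname{gph}N_C-(\bar x,\bar v)$ coincides with $\operatorname{gph}N_K$ near $(0,0)$.

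**Corollary 3.2** (polyhedral variational inequalities). *In Theorem 3.1 let $X=Y=\mathbb R^n$, let $F=N_C$ for a convex polyhedron $C$, and let $h$ be affine. If $K$ is a subspace or a half-line, then $\sigma$ is a strict first-order approximation of every $s_g$ at $\bar p$. In every other case there is a quadratic $g$ with linearization $h$ for which the approximation is not strict and $s_g$ is not strictly semidifferentiable at $\bar p$.*

*Proof* By the reduction lemma we may assume $\bar x=\bar p=0$, $h(x)=Ax$ and $C=K$. If $K$ is a subspace, then $\sigma$ is linear near $0$.

Suppose $K=\mathbb R_+u$ with $\|u\|=1$, and put $\alpha=\langle u,Au\rangle$. Solvability for $\langle u,p\rangle>0$ forces $\alpha>0$, and then $\sigma(p)=\alpha^{-1}\max\{\langle u,p\rangle,0\}\,u$. If $\|w\|\le r\|\sigma(p)\|$ with $r<\alpha$, then either $w=0$, or both $p$ and $p+w$ lie in the half-space $\langle u,\cdot\rangle>0$. Hence $\delta(\sigma)=0$.

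In the remaining cases $\dim K\ge2$ and $K\ne\operatorname{span}K$, so $K$ has a relative boundary point $z$ of norm one. Choose a linear form $\ell\ge0$ on $K$ and a vector $u\in K$ with $\ell(z)=0$ and $\ell(u)=1$. We have $\sigma(Ax)=x$ for small $x\in K$, and in particular $Au\ne0$. Put

$$g(x)=Ax+\|x\|^2Au,\qquad p_t=g(tz)=A(tz+t^2u).$$

For small $t>0$ we have $s_g(p_t)=tz$. For $0<\lambda<t^2$,

$$\sigma(p_t-\lambda Au)-\sigma(p_t)=-\lambda u,\qquad\ell\big(s_g(p_t-\lambda Au)-s_g(p_t)\big)\ge0,$$

the inequality holding because $s_g$ takes values in $K$. Therefore $\operatorname{lip}(s_g-\sigma;0)\ge1/(\|\ell\|\,\|Au\|)$. Since $\sigma$ is positively homogeneous near $0$, it is the semiderivative of $s_g$, which is thus not strict. □

For affine data, strict semidifferentiability of the solution mapping detects polyhedrality, and there is a gap in the possible values of the conical modulus. Call $C$ *conical at* $\bar x\in C$ if $C-\bar x$ agrees near $0$ with a cone.

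**Theorem 3.3** (characterization of polyhedrality). *Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $A$ be a matrix with $\langle x,Ax\rangle>0$ for $x\ne0$, so that $\sigma=(A+N_C)^{-1}$ is a Lipschitz function on $\mathbb R^n$. If $C$ is not conical at a point $\bar x\in C$, then*

$$\operatorname{con}(\sigma;A\bar x)\ge\frac1{2\|A\|}.$$

*Moreover, $\sigma$ is strictly semidifferentiable at every point if and only if the intersection of $C$ with every closed cube is a polytope.*

*Proof* Translate so that $\bar x=0$, and suppose the inequality fails. On $Z=\operatorname{span}C$ consider $w(u)=\sigma(Au)-u$, which vanishes on $C$. There is a positively homogeneous $H$ such that $w-H$ is $\mu$-Lipschitz, with $\mu<1/2$, on an open ball $B\subset Z$ centered at $0$.

Let $u\in B$ lie in the relative interior $\operatorname{ri}C$. Then $\operatorname{lip}(H;u)\le\mu$. By homogeneity, $\operatorname{lip}(w;z)\le2\mu<1$ at every $z\in B$ on the open ray through $u$. By the contraction mapping principle, $\sigma\circ A=\mathrm{id}+w$ maps a neighborhood of $z$ in $Z$ onto a neighborhood of $\sigma(Az)$ in $Z$. Thus $\sigma(Az)\in\operatorname{ri}C$, and so $A(z-\sigma(Az))\in Z^\perp$. Positive definiteness gives $z=\sigma(Az)\in C$. Taking closures, we see that $C$ is conical at $0$.

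If $\sigma$ is strictly semidifferentiable everywhere, then for every closed cube $Q$ the compact convex set $C\cap Q$ is conical at each of its points. Its extreme points cannot accumulate, because near any given point all other points of the set lie inside segments of the set. So it is a polytope (compare Klee [8]).

Conversely, suppose all the sets $C\cap Q$ are polytopes. On a bounded set, $\sigma$ agrees with $(A+N_{C\cap Q})^{-1}$ for large $Q$. The graph of this function is a finite union of convex polyhedra, so it is piecewise affine. □

The case $A=I$ is the metric projection on $C$.

Corollary 3.2 shows that strict semidifferentiability is easily lost in solving (1). When $F$ is polyhedral, Corollary 2.2 restores it after a change of parameter that is arbitrarily close to the identity on one fixed neighborhood.

**Theorem 3.4** (piecewise affine form of solution mappings). *Let $X=Y=\mathbb R^n$, and let $\operatorname{gph}F$ be a finite union of convex polyhedra. Let $g$ be locally Lipschitz and strictly semidifferentiable at every point near $\bar x$, and let $(g+F)^{-1}$ have a Lipschitz localization $s$ at $\bar p$ for $\bar x$. Then there is an open ball $V$ around $\bar p$ with the following property. For every $\varepsilon\in(0,1)$ there is a homeomorphism $k$ of $V$ onto an open set such that $k-\mathrm{id}$ is $\varepsilon$-Lipschitz and bounded by $\varepsilon$, and $s\circ k^{-1}$ is piecewise affine.*

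*Proof* Choose open balls $U$ around $\bar x$ and $V$ around $\bar p$ so that the assumptions on $g$ hold on $U$, the function $s$ is $L$-Lipschitz on $V$ with $L\ge1$, and

$$\operatorname{gph}s|_V=(V\times U)\cap\operatorname{gph}(g+F)^{-1}.$$

Take a piecewise affine $h$ on $U$ from Corollary 2.2, with $\varepsilon/L$ in place of $\varepsilon$. Put $k(p)=p+(h-g)(s(p))$. The stated bounds hold, and they make $k$ a homeomorphism onto an open set.

The homeomorphism $(p,x)\mapsto(p+(h-g)(x),x)$ of $\mathbb R^n\times U$ carries the graph of $(g+F)^{-1}$ to that of $(h+F)^{-1}$, and the graph of $s|_V$ to that of $s\circ k^{-1}$. The last graph is therefore relatively open in $\operatorname{gph}(h+F)^{-1}$, and so is locally a finite union of polytopes. By continuity of $s\circ k^{-1}$, the projections of these polytopes cover a neighborhood of the corresponding parameter. On each projection the function has a convex graph and hence is affine. □

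In general $k$ cannot be a $C^1$ diffeomorphism, even for quadratic data. Take $C=\mathbb R_+^2\times\mathbb R$, $F=N_C$ and $g(x)=(x_1,\ x_2+x_1x_3,\ x_3)$. With $t^+=\max\{t,0\}$, the solution mapping is

$$s(p)=\big(p_1^+,\ (p_2-p_3p_1^+)^+,\ p_3\big).$$

The derivative $\partial s_2/\partial p_2$ jumps by $1$ across each of the surfaces

$$\Sigma_-=\{p_2=0,\ p_1<0\},\qquad\Sigma_+=\{p_2=p_1p_3,\ p_1>0\}.$$

Suppose $k$ were a $C^1$ diffeomorphism near $0$ with $s\circ k^{-1}$ strictly semidifferentiable at every point near $k(0)$. By Corollary 2.3, after restriction to a small cube, $k(\Sigma_-)$ and $k(\Sigma_+)$ would lie in finitely many planes. Each is a connected $C^1$ surface, so its tangent planes would have a constant direction. The two directions would agree, because the limiting tangent planes of $\Sigma_-$ and $\Sigma_+$ agree at the origin. At $(0,0,t)$ with $t\ne0$, however, these limiting planes are $\{z_2=0\}$ and $\{z_2=tz_1\}$, and the invertible map $Dk(0,0,t)$ keeps them distinct. Thus no $C^1$ change of parameter makes this solution mapping strictly semidifferentiable throughout a neighborhood of the origin.
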